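# How fast does the total variation prior become Gaussian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Bayesian inversion with Gaussian noise is studied for the discrete $p$-variation prior, $0<p<2$, on a periodic grid of $V=n^d$ pixels in any dimension. The case $p=1$ is the total variation prior. For a fixed measurement with linearly independent, mildly regular kernels, the conditional mean (CM) estimate differs from a linear estimate by $O(1/V)$ in the Lipschitz norm. The order is optimal, and the bound is uniform in the regularization parameter and the noise level, for data within a bounded number of standard deviations. Next, the measurement may depend on any $N\le V^{1-\varepsilon}$ Fourier coefficients. Up to a factor $V^\varepsilon$, their relative entropy from a Gaussian law is $O(N^3/V^2)$, and the relative nonlinearity of the CM estimate, averaged over data drawn from the model, is $O(N/V)$. Both orders are attained. Finally, the suitably scaled prior converges to a Gaussian free field, with a power rate for each Fourier variance.

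## 1. Introduction

Suppose that an image $u$ is observed through
$$m=Au+\sigma\xi,\tag{1.1}$$
where $A$ is linear, $\sigma>0$, and $\xi$ is an independent standard Gaussian vector. Total variation (TV) regularization [19] recovers sharp edges from such data. Its Bayesian version gives a discretized image the prior density $c\exp(-\alpha\,\mathrm{TV}(u))$, and one then computes the conditional mean (CM) estimate $\mathbb E(u\mid m)$.

Lassas and Siltanen [16, Theorem 5.2] showed that edges are lost when the grid is refined. On an interval, for $1\le p\le2$, a fixed measurement and a critically scaled $\alpha$, the $p$-variation prior converges to a Brownian bridge. The CM estimate converges pointwise to the corresponding Gaussian estimate. This led to the study of discretization-invariant priors [15]; see [14] for recent work on limits of Gaussian difference priors.

The theorem of [16] does not say how much non-Gaussian behaviour is left on a given grid, or how many measurements are needed to see it. We answer both questions on periodic grids with $V=n^d$ pixels, for all $d\ge1$ and $0<p<2$.

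(i) For a fixed admissible measurement and data of typical size, the posterior is Gaussian and the CM estimate is linear up to an error $O(1/V)$. This is uniform in $\alpha$ and $\sigma$, and the order is optimal for the prior and the CM estimate (Theorem 3.1).

(ii) Any $V^{2/3-\varepsilon}$ Fourier coefficients are asymptotically Gaussian in relative entropy, and the exponent $2/3$ is sharp. On average over the model, the CM estimate stays asymptotically linear much longer, up to $V^{1-\varepsilon}$ coefficients (Theorem 3.2).

(iii) The critically scaled prior converges to a Gaussian free field, with error $O(n^{-1/2})$ in each Fourier variance (Theorem 3.3). In the setting of [16], the CM estimates converge uniformly at the exact rate $1/n$ (Corollary 3.4).

In statistical mechanics these priors are called gradient models. For uniformly convex potentials the Gaussian limit is due to Naddaf and Spencer [18], and quantitative results are given in [2, 21]. Some non-convex potentials are treated in [5, 7]. None of these classes contains $|z|^p$ with $p<2$. The closest earlier result is that of Armstrong and Wu [3]. They prove the Gaussian limit for the anisotropic model with $p=1$ in infinite volume. Their proof uses qualitative ergodicity and gives no rate. The contribution of the present paper is the error estimates and their sharpness.

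Several ideas are borrowed. We write the prior as a Gaussian field on a random resistor network, as in [5, 6, 3]. Brydges and Spencer [6] used the log-convexity of the resulting determinant, and Armstrong and Wu [3] controlled very small resistances by percolation. Combining a Poincaré inequality, hole filling and a self-improving moment bound is a method of quantitative homogenization; see [9], and [1, 4, 10] for degenerate coefficients under moment conditions.

We add three ingredients. Kanter's formula [13] provides coordinates in which the law of the network is *uniformly* log-concave, for every $p<2$. We bound the currents driven by plane waves uniformly in the frequency, using no moments of the conductances. Finally, a transport inequality limits how much the data can change the network.

Section 2 defines the model and section 3 states the results. Section 4 introduces the network, and section 5 proves the moment bounds for currents. The theorems are proved in section 6, and section 7 discusses their scope.

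## 2. The posterior distribution and its Gaussian counterpart

Fix $d\ge1$ and $0<p<2$. Let $T=(\mathbb Z/n\mathbb Z)^d$, $n\ge3$, and $V=n^d$. For functions on $T$ we write $\nabla_iv(x)=v(x+e_i)-v(x)$ and $\langle g,h\rangle=\sum_x\overline{g(x)}\cdot h(x)$. The adjoint of $\nabla$ is $\nabla^*$.

For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Relative entropy is denoted by $H(\cdot\,|\,\cdot)$ and total variation distance by $d_{TV}$. Constants $c,C>0$ never depend on $n$.

**Definition 2.1 (The space $Y_n$).** $Y_n$ consists of the real continuous functions on $\mathbb R^d/\mathbb Z^d$ that have mean zero and are multilinear on each cell of the grid $n^{-1}T$. For $u\in Y_n$ put
$$\nabla^nu=n\nabla[u(\cdot/n)],\qquad \|u\|_{\rm Lip}=\max_x|\nabla^nu(x)|,\qquad\|u\|_{H^1_n}^2=V^{-1}\sum_x|\nabla^nu(x)|^2 .$$

Each partial derivative of $u$ is a convex combination of neighbouring difference quotients. So $\|u\|_{\rm Lip}$ is equivalent to the Lipschitz constant, uniformly in $n$.

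**Definition 2.2 ($p$-variation prior).** For $\alpha>0$, this is the law on $Y_n$ with density proportional to
$$\exp\Big(-\frac\alpha V\sum_{x\in T}|\nabla^nu(x)|^p\Big).$$
Its *amplitude* is $\lambda=(\alpha V^{p/2-1})^{-1/p}$. Its *Gaussian counterpart* is the centred Gaussian law on $Y_n$ with the same covariance.

Here $|\cdot|$ is the Euclidean norm, so $p=1$ gives isotropic TV. All results also hold for the anisotropic prior, in which $|z|^p$ is replaced by $\sum_i|z_i|^p$. Keeping $\lambda$ fixed is the critical scaling of [16].

**Definition 2.3 (Measurements and estimates).** A real distribution $A_i$ on the torus, taken modulo constants, is *admissible* if
$$\sum_{k\in\mathbb Z^d\setminus0}|\hat A_i(k)|/|k|<\infty .$$
Admissible $A_1,\dots,A_N$ define the measurement $Au=(\langle A_i,u\rangle)_{i\le N}$. For data $\hat m$ in (1.1), we denote by $u_n^{\rm CM}(\hat m)$ the CM estimate under the $p$-variation prior, and by $u_n^{\rm G}(\hat m)$ the CM estimate under its Gaussian counterpart.

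The estimate $u_n^{\rm G}$ is linear in $\hat m$. Elements of $H^s$ with $s>d/2-1$ are admissible. So are indicator functions of axis-parallel boxes, which model detector pixels.

## 3. Convergence of the CM estimate

**Theorem 3.1 (Fixed measurement).** *Let $A_1,\dots,A_{N'}$ be linearly independent and admissible, let the first $N\ge1$ of them be measured, and let $M>0$. There are $c,C,n_0$ such that the following holds for all $n\ge n_0$, all $\alpha,\sigma>0$ and all $|\hat m|\le M(\lambda^2+\sigma^2)^{1/2}$.*

*(i) We have*
$$\|u_n^{\rm CM}(\hat m)-u_n^{\rm G}(\hat m)\|_{\rm Lip}\le C|\hat m|/V .$$

*(ii) The laws of $(\langle A_i,u\rangle)_{i\le N'}$ under the prior and under its Gaussian counterpart are within $C/V$ in $d_{TV}$. The same is true under the two posteriors.*

*(iii) The prior law of $\langle A_1,u\rangle$ is at distance at least $c/V$ from every Gaussian law.*

*Moreover, if $\lambda$ and $\sigma$ are fixed, there is $c'>0$ such that, for large $n$ and every linear map $\Lambda:\mathbb R^N\to Y_n$,*
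$$\sup_{|\hat m|\le1}\|u_n^{\rm CM}(\hat m)-\Lambda\hat m\|_{\rm Lip}\ge c'/V.\tag{3.1}$$

For a set of frequencies $K=-K\subset T\setminus0$, let $P_K$ be the projection of $Y_n$ onto the discrete Fourier modes in $K$.

**Theorem 3.2 (Growing measurement).** *Let $0<\varepsilon<1$. There are $c,C,n_0$, depending only on $d,p,\varepsilon$, such that the following holds for $n\ge n_0$, every $\alpha>0$ and every such $K$ with $1\le N=|K|\le V^{1-\varepsilon}$.*

*(i) The relative entropy of the law of $P_Ku$ with respect to its Gaussian counterpart is at most $CV^\varepsilon N^3/V^2$.*

*(ii) Let $A$ be any linear map on $Y_n$ with $A=AP_K$, and let $\sigma>0$. If $u$ has the $p$-variation law and $m$ is given by (1.1), then*
$$\mathbb E\|u_n^{\rm CM}(m)-u_n^{\rm G}(m)\|_{H^1_n}^2\le CV^\varepsilon\Big(\frac NV\Big)^2\,\mathbb E\|P_Ku\|_{H^1_n}^2 .$$

*(iii) Let $K=K_0\cup(-K_0)$, where $K_0=\{1,\dots,R\}^d$ and $R$ divides $n$. Then the reverse of (i) holds with $c$ in place of $CV^\varepsilon$. So does the reverse of (ii), for suitable $A$ and $\sigma$.*

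**Theorem 3.3 (The limit).** *There is a symmetric positive definite matrix $\mathbf a$, depending only on $d$, $p$ and the choice of isotropic or anisotropic prior, such that*
$$\big|4\pi^2(k\cdot\mathbf ak)\,\lambda^{-2}\,\mathbb E|\hat u(k)|^2-1\big|\le C\Big(n^{-1/2}+\frac{|k|\sqrt{\log n}}n\Big),\qquad k\in\mathbb Z^d\setminus0.\tag{3.2}$$
*In the setting of Theorem 3.1, fix $\sigma$ and $\hat m$, and let the amplitudes tend to $\lambda\in[0,\infty]$. Then $u_n^{\rm CM}$ converges in $W^{1,\infty}$ to the mean-zero minimizer of*
$$\sigma^{-2}|Au-\hat m|^2+\lambda^{-2}\int\operatorname{grad}u\cdot\mathbf a\operatorname{grad}u .\tag{3.3}$$
*This means $0$ if $\lambda=0$, and the solution of $Au=\hat m$ of least energy if $\lambda=\infty$. The limit is a $C^1$ function. If the amplitude is constant and $\sum_k|\hat A_i(k)|<\infty$ for all $i$, the error is $O(n^{-1/2})$.*

*If $0<\lambda<\infty$, the laws in Theorem 3.1(ii) converge in $d_{TV}$ to those given by the Gaussian prior with covariance $\lambda^2(-\operatorname{div}\mathbf a\operatorname{grad})^{-1}$.*

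For $d=1$, the function $u-u(0)$ has exactly the prior law of [16] on $[0,1]$ with $n$ subintervals. Put $\sigma_p^2=\Gamma(3/p)/\Gamma(1/p)$.

**Corollary 3.4 (The interval).** *Use this prior, and let $A_1,\dots,A_N$ be linearly independent finite signed measures on $(0,1)$. Let $u^B$ be the CM estimate when the prior is $\lambda\sigma_p$ times a standard Brownian bridge. For $n\ge n_0$, all $\alpha,\sigma>0$ and $|\hat m|\le M(\lambda^2+\sigma^2)^{1/2}$,*
$$\|u_n^{\rm CM}(\hat m)-u^B(\hat m)\|_{L^\infty}\le C|\hat m|/n .$$
*For fixed $\lambda,\sigma$ and large $n$, the supremum of the left side over $|\hat m|\le1$ is at least $c/n$.*

**Remark 3.5.** Classical TV regularization keeps $\alpha$ fixed, so that $\lambda\to\infty$. The priors then diverge. The CM estimates nevertheless converge, to a limit that is linear in the data and has no jumps.

## 4. The prior as a Gaussian mixture

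Write $u(x/n)=\lambda n^{d/2-1}\phi(x)$. Then $\phi$ is a mean-zero function on $T$ with density proportional to $\exp(-\sum_x|\nabla\phi(x)|^p)$.

We give the proofs in the isotropic notation. In the anisotropic case the variables $\omega$ and $b$ below are attached to edges instead of sites. Thus $b(x)$ becomes a diagonal matrix, and the arguments are the same.

### 4.1. A uniformly log-concave mixing law

Put $\gamma=2/p-1$ and
$$K_p(\theta)=\frac{\sin(p\theta/2)\,\sin^\gamma((1-p/2)\theta)}{\sin^{1+\gamma}\theta},\qquad0<\theta<\pi .$$
Kanter's formula [13] states that $\mathbb E\exp(-sK_p(\Theta)E^{-\gamma})=\exp(-s^{p/2})$ for $s\ge0$, where $\Theta$ is uniform on $(0,\pi)$ and $E$ is an independent standard exponential variable.

Substitute $\Theta=\pi t^2$ and $E=\tau^h$, with $h=\max(2,1/\gamma)$. On $\Omega=(0,1)\times(0,\infty)$ this gives
$$e^{-|z|^p}=\int_\Omega e^{-|z|^2/(2\beta)}d\nu,\qquad\beta(t,\tau)=\frac{\tau^{h\gamma}}{2K_p(\pi t^2)},\qquad d\nu=2ht\tau^{h-1}e^{-\tau^h}dt\,d\tau .$$
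The function $1/K_p$ is $C^1$ on $[0,\pi]$ and comparable to $(\pi-\theta)^{1+\gamma}$. Hence, with $\beta'$ the gradient of $\beta$,
$$\beta\ge c\,\tau^{h\gamma}(1-t)^{1+\gamma},\qquad\beta+|\beta'|\le C(1+\tau)^{h\gamma}.\tag{4.1}$$

For $\omega=(t_x,\tau_x)_{x\in T}\in\Omega^T$, give each edge $(x,x+e_i)$ the resistance $b(x)=\beta(\omega_x)$. Let $L=\nabla^*b^{-1}\nabla$, acting on mean-zero functions. We can then sample $\phi$ by first drawing $\omega$ from the translation-invariant law
$$\mu(d\omega)\propto(\det L)^{-1/2}\prod_x\nu(d\omega_x),$$
and then drawing $\phi$ from $N(0,L^{-1})$.

**Lemma 4.1.** *The density of $\mu$ is $e^{-\mathcal U}$ with $\operatorname{Hess}\mathcal U\ge I$ on $\Omega^T$. All moments of $\tau_x$ and $|\log b(x)|$ are bounded uniformly in $n$, and*
$$\mathbb P\big(b(x)<s\mid\omega_y,\ y\ne x\big)\le Cs^c,\qquad s>0.\tag{4.2}$$

*Proof.* We have $\log(\theta/\sin\theta)=\sum_{i\ge1}c_i\theta^{2i}$ with $c_i>0$. So
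$$\log K_p(\theta)={\rm const}+\sum_{i\ge1}c_i\big(1+\gamma-(p/2)^{2i}-\gamma(1-p/2)^{2i}\big)\theta^{2i}$$
has positive coefficients, and $1/\beta$ is log-convex on $\Omega$. By the matrix-tree theorem, $\det L$ is $V$ times the sum over spanning trees of the products of $1/b$ over their edges. It is therefore log-convex in $\omega$. The Hessian of $-\log t-(h-1)\log\tau+\tau^h$ is at least $I$, which proves the first claim.

As a function of $1/b(x)$, the determinant is a polynomial of degree at most $d$ with nonnegative coefficients. So $(\det L)^{-1/2}$, divided by its value at $b(x)=1$, lies between $\min(1,b(x)^{d/2})$ and $\max(1,b(x)^{d/2})$. The conditional law of $\omega_x$ is thus at most $C(1+\beta)^{d/2}\nu$. The other claims follow from (4.1). **Q.E.D.**

By Caffarelli's contraction theorem [8], a law with $\operatorname{Hess}\mathcal U\ge I$ on a convex set is a 1-Lipschitz image of the standard Gaussian law. Two Gaussian inequalities therefore pass to $\mu$.

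First, for $q\ge3$ and a smooth Hermitian matrix-valued $F$ [12, Theorem 3.2],
$$\mathbb E\operatorname{tr}|F-\mathbb EF|^q\le q^{q/2}\,\mathbb E\operatorname{tr}\Big(\sum_i(\partial_iF)^2\Big)^{q/2}.\tag{4.3}$$
For scalar $F$ this reads $\|F-\mathbb EF\|_q\le C_q\|\,|\partial_\omega F|\,\|_q$.

Second, any law $\mu'$ can be coupled with $\mu$ so that [20]
$$\mathbb E|\omega-\omega'|^2\le2H(\mu'|\mu).\tag{4.4}$$

Our lower bounds come from an inequality of Cramér–Rao type.

**Lemma 4.2.** *Let $U\subset T$ and $\mathcal D=\sum_{x\in U}b(x)\,\partial/\partial b(x)$. If $F$ is a smooth function of $b$ with $F,\mathcal DF\in L^2(\mu)$, then $(\mathbb E\,\mathcal DF)^2\le C|U|\operatorname{Var}F$.*

*Proof.* In the coordinates $(t_x,\log\tau_x)$, the operator $\mathcal D$ is the constant vector field $(h\gamma)^{-1}\sum_{x\in U}\partial/\partial\log\tau_x$. Let $e^{-\mathcal W}$ be the density of $\mu$ in these coordinates. Integration by parts gives $\mathbb E\,\mathcal DF=\operatorname{Cov}(F,\mathcal D\mathcal W)$ and
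$$\mathbb E(\mathcal D\mathcal W)^2=\mathbb E\,\mathcal D^2\mathcal W=\gamma^{-2}\sum_{x\in U}\mathbb E\tau_x^h+\tfrac12\mathbb E\operatorname{tr}(P-P^2),$$
where $P=L^{-1/2}\nabla^*1_Ub^{-1}\nabla L^{-1/2}$. Since $0\le P\le I$ and $P$ has rank at most $d|U|$, the right side is at most $C|U|$. Now use the Cauchy–Schwarz inequality. **Q.E.D.**

### 4.2. Currents

A potential $v:T\to\mathbb C$ has *current* $j=b^{-1}\nabla v$, *source* $f=\nabla^*j$ and *energy* $\mathcal E(U)=\sum_Ub|j|^2$. For a vector field $g$, let $j[g]$ be the current with source $\nabla^*g$. Since $j[g]-g$ is orthogonal to gradients,
$$Q(g,h):=\langle g,\nabla L^{-1}\nabla^*h\rangle=\langle g,b\,j[h]\rangle=\langle j[g],b\,j[h]\rangle,\qquad Q(g,g)\le\sum_xb|g|^2.\tag{4.5}$$
This form is the covariance of $\nabla\phi$ given $\omega$.

For a second network $b'$, the same orthogonality gives $Q(g,h)=\langle j[g],b\,j'[h]\rangle$ and $Q'(g,h)=\langle j[g],b'j'[h]\rangle$. Hence
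$$(Q-Q')(g,h)=\langle j[g],(b-b')j'[h]\rangle,\qquad\frac{\partial Q(g,h)}{\partial b(x)}=\overline{j[g](x)}\cdot j[h](x).\tag{4.6}$$

For $k\in T\setminus0$ define
$$\zeta(k)=n\big(e^{2\pi ik_l/n}-1\big)_{l=1}^d,\qquad g_k(x)=\frac{\zeta(k)}{|\zeta(k)|}e^{2\pi ik\cdot x/n},\qquad J_k=j[g_k].$$
The fields $V^{-1/2}g_k$ form an orthonormal basis of the gradients. Put $X_k=V^{-1/2}\langle g_k,\nabla\phi\rangle$. Given $\omega$, these variables have covariance $S_{kl}=V^{-1}Q(g_k,g_l)$, and
$$\nabla^nu=\lambda\sum_kX_kg_k,\qquad bJ_k=\sum_lS_{lk}g_l.\tag{4.7}$$

Translating $\omega$ by $x$ multiplies $S_{kl}$ by $e^{2\pi i(k-l)\cdot x/n}$, and the field $e^{-2\pi ik\cdot x/n}J_k(x)$ is stationary. So $s=\mathbb ES$ is diagonal, and by (4.5) its entries satisfy
$$\mathbb E\,bJ_k=s_kg_k,\qquad s_k=\mathbb E\,b(0)|J_k(0)|^2\le\mathbb E\,b(0)\le C.\tag{4.8}$$

## 5. Moment bounds for currents

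**Proposition 5.1.** *For every $q<\infty$ we have $\|J_k(x)\|_q\le C_q$, uniformly in $n$, $k$ and $x$.*

If $d=1$, then $j[g]=g-\sum bg/\sum b$. So $|j[g]|\le2\max|g|$, and the claim is immediate. Assume $d\ge2$ for the proof. For points of $T$, $|x|$ denotes the maximum-norm distance to $0$, and $B_r=\{|x|\le r\}$.

### 5.1. Small resistances and hole filling

Let $\mathcal C\subset T$, and let $e$ be an edge with an endpoint in $\mathcal C$. Every current satisfies
$$|j(e)|\le\sum_{e'\text{ leaving }\mathcal C}|j(e')|+\sum_{\mathcal C}|f|.\tag{5.1}$$
To see this, we may assume that $v$ is real, by considering $\operatorname{Re}(e^{i\theta}v)$. We may also assume that $e$ joins $x,y\in\mathcal C$ with $v(x)>v(y)$. Sum $f=Lv$ over $\{z\in\mathcal C:v(z)\ge v(x)\}$. The edges from this set to the rest of $\mathcal C$ give nonnegative terms, one of which is $|j(e)|$. This proves (5.1). Taking $\mathcal C=T$, we get
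$$\max|j|\le C\sum_T|f|.\tag{5.2}$$

Call an edge *short* if its resistance is less than a small constant $s_0$. Let $D(x)$ be the number of vertices in the cluster of $x$ formed by short edges. Apply (5.1) to this cluster. The edges leaving it are not short, so the Cauchy–Schwarz inequality gives
$$|j(x)|^2\le CD(x)\sum_y(b|j|^2+|f|^2)(y).\tag{5.3}$$
Here $y$ ranges over the points within distance one of the cluster, so $|y-x|\le D(x)$. Each $y$ is within distance one of at most $3^d$ clusters. Therefore
$$\sum_{x\in U}\frac{|j(x)|^2}{D(x)^2}\le C\sum_{U^+}(b|j|^2+|f|^2),\qquad U^+=\bigcup_{x\in U}(x+B_{D(x)}).\tag{5.4}$$

Put $\Xi(x)=1+b(x)+|\beta'(\omega_x)|+D(x)$. Call an integer $4\le r\le n/20$ *good* if $D\le r$ on $B_{5r}$ and the average of $b^d+D^{2d}$ over $B_{5r}$ is at most $C_0$.

**Lemma 5.2.** *There are $s_0,C_0$, depending only on $d$ and $p$, with the following property. For each $0<\eta\le1/2$ there is a random integer $R_*\ge4$, with all moments bounded uniformly in $n$, such that every integer $r\in[R_*,n/20]$ is good and $\Xi(x)\le R_*(1+|x|)^\eta$ on $T$.*

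*Proof.* By (4.2), the set $\{b<s_0\}$ is stochastically dominated by independent percolation with parameter $Cs_0^c$. The function $D$ is increasing in this set, so we may estimate it in the independent model.

There are at most $C^i$ trees with $i$ edges that contain a given vertex, and each involves at least $i/d$ resistance variables. For small $s_0$ this gives $\mathbb P(D(x)>i)\le2^{-i}$.

Outside an event of probability $Cr^d2^{-\sqrt r}$, we may thus replace $D$ by $\min(D,\sqrt r)$ on $B_{5r}$. The truncated variables split into $O(r^{d/2})$ families, each consisting of at least $cr^{d/2}$ independent variables. By the Marcinkiewicz–Zygmund inequality, the average of their $2d$-th powers is within $C_qr^{-d/4}$ of its mean in $L^q$. By (4.3), the average of $b^d$ is within $C_qr^{-d/2}$ of its mean.

For large $C_0$ it follows that $\mathbb P(r\text{ is not good})\le C_qr^{-q}$ for all $q$. All moments of $\Xi(x)$ are bounded as well. Union bounds over $r$ and $x$ finish the proof. **Q.E.D.**

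**Lemma 5.3.** *There is $\delta=\delta(d,p)\in(0,1)$ such that every current has the following properties.*

*(a) If $|f|\le2\sqrt d$ and $R_*\le r\le R\le n/20$, then $\mathcal E(B_r)\le C(r/R)^\delta\mathcal E(B_R)+CR^{d+2}$.*

*(b) If $f$ is supported in $B_R$, then $\mathcal E(T\setminus B_r)\le C((R+R_*)/r)^\delta\mathcal E(T)$ for all $r\ge1$.*

*Proof.* Let $r$ be good. Take $0\le\chi\le1$ equal to $1$ on $B_{3r}$ and to $0$ off $B_{4r}$, with $|\nabla\chi|\le C/r$. For any constant $v_0$, summation by parts gives
$$\sum\chi b|j|^2\le I+\sum\chi|v-v_0||f|,\qquad I=\sum_{x,i}|v(x+e_i)-v_0|\,|\nabla_i\chi(x)|\,|j_i(x)|.\tag{5.5}$$
The same inequality holds for $1-\chi$.

Let $v_0$ be the average of $v$ over $\mathcal A=B_{5r}\setminus B_{2r}$, and write $[\cdot]_a$ for the averaged $\ell^a$ norm on $\mathcal A$. Put $a=2d/(d+1)$. Its conjugate exponent $a'$ satisfies $1/a-1/a'=1/d$. So the Sobolev–Poincaré inequality gives $[v-v_0]_{a'}\le Cr[\nabla v]_a$, and $I\le Cr^d[\nabla v]_a[j]_a$. By Hölder's inequality,
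$$[\nabla v]_a^2\le[b]_d\,[b|j|^2]_1,\qquad[j]_a^2\le[D^2]_d\,[D^{-2}|j|^2]_1 .$$
Since $r$ is good, (5.4) yields
$$I\le C_1\sum_{B_{6r}\setminus B_r}(b|j|^2+|f|^2).$$

In case (a), the $\ell^1$ Poincaré inequality bounds the source term in (5.5) by
$$Cr\sum_{B_{5r}}|\nabla v|\le Cr^{1+d/2}\mathcal E(B_{6r})^{1/2}\le\tfrac12\mathcal E(B_{6r})+Cr^{d+2}.$$
Thus $(C_1+1)\mathcal E(B_r)\le(C_1+\frac12)\mathcal E(B_{6r})+Cr^{d+2}$.

In case (b), for $r\ge R$, the cutoff $1-\chi$ gives $(C_1+1)\mathcal E(T\setminus B_{6r})\le C_1\mathcal E(T\setminus B_r)$.

Both claims follow by iteration over good scales, with $6^{-\delta}=(C_1+\frac12)/(C_1+1)$. In (b), the scales above $n/20$ cost only a constant, because $T\setminus B_r$ is empty for $r\ge n/2$. **Q.E.D.**

### 5.2. Proof of Proposition 5.1

Write $J=J_k$, with potential $v$ and energy $\mathcal E$. Its source is bounded by $2\sqrt d$, so $|J|\le CV$ by (5.2).

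In exponents, $C$ will depend only on $d$ and $p$. We take $\eta$ small in terms of these constants and $\delta$, and then take any sufficiently large $q$. Put $M_q=\|J(0)\|_q<\infty$, and let $q/2\le q'<q$.

Set $\kappa=\delta/(2d+2)$ and $i_0=\lceil d/\kappa\rceil$. Let $R\ge1$ be a power of two with $R'=6^{i_0}R\le n/20$. Let $\rho=\lceil R^{1-\kappa}\rceil$ and $\psi=1_{B_\rho}/|B_\rho|$. Define
$$W=\max_{B_{R'}}|\psi*(\nabla v-\mathbb E\nabla v)|,\qquad Z=\max_{x\in T}(1+|x|/R)^{-\delta/4}|J(x)| .$$
Summing $q$-th powers gives $\|Z\|_q\le CR^{d/q}M_q\le CR^\eta M_q$.

*Step 1: local averages.* We claim that
$$\|W\|_{q'}\le CR^{C\eta}\rho^{-d/2}M_q.\tag{5.6}$$
We have $\psi*\nabla_iv(0)=Q(\psi e_i,g_k)$. Let $\tilde\jmath=j[\psi e_i]$. Its source $\tilde f$ is supported in $B_{2R}$, and $\sum|\tilde f|^2\le C\rho^{-d}$. By (4.5), its total energy is at most $CR_*R^\eta\rho^{-d}$.

If $|y-x|\le D(x)$, Lemma 5.2 implies $1+|x|\le3R_*^2(1+|y|)$, and hence $\Xi(x)\le3R_*^2(1+|y|)^\eta$. So (5.3) gives
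$$\begin{aligned}\sum_x\Xi(x)^2|\tilde\jmath(x)|^2\Big(1+\frac{|x|}R\Big)^{\delta/2}&\le CR_*^CR^{C\eta}\sum_y\Big(1+\frac{|y|}R\Big)^{3\delta/4}(b|\tilde\jmath|^2+|\tilde f|^2)(y)\\&\le CR_*^CR^{C\eta}\rho^{-d}.\end{aligned}$$
The last step uses Lemma 5.3(b) on dyadic annuli. By (4.6),
$$|\partial_\omega Q(\psi e_i,g_k)|\le CR_*^CR^{C\eta}\rho^{-d/2}Z .$$
Apply (4.3) in $L^{q'}$, and remove $R_*^C$ by Hölder's inequality. By stationarity, the maximum over $B_{R'}$ costs a factor $CR^{d/q'}\le CR^\eta$. This proves (5.6).

*Step 2: the energy.* Suppose that $R\ge C_2R_*^2$, with $C_2$ so large that $D\le R$ on $B_{R'}$. Put $\bar\Xi=\max_{B_{R'}}\Xi\le CR_*R^\eta$. Let $r=6^iR$ with $0\le i<i_0$, and let $v_0=\psi*v(0)$.

Write $v-v_0=(v-\psi*v)+(\psi*v-v_0)$. By (4.8), $|\nabla(\psi*v)|\le C+W$ on $B_{R'}$. Hence
$$\|v-v_0\|_{\ell^2(B_{5r})}\le C\rho\,\bar\Xi^{1/2}\mathcal E(B_{6r})^{1/2}+CR^{1+d/2}(1+W).$$
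By (5.4), $\|J\|_{\ell^2(B_{5r})}\le C\bar\Xi(\mathcal E(B_{6r})^{1/2}+R^{d/2})$. Inserting both bounds in (5.5), we get
$$\begin{aligned}\mathcal E(B_r)&\le C\bar\Xi^2\big(R^{-\kappa}\mathcal E(B_{6r})^{1/2}+R^{d/2}(1+W)\big)\big(\mathcal E(B_{6r})^{1/2}+R^{1+d/2}\big)\\&\le C\bar\Xi^2\big(R^{-\kappa}\mathcal E(B_{6r})+R^{d+\kappa}W^2+R^{d+2}\big).\end{aligned}$$
Iterate $i_0$ times and use $\mathcal E(B_{R'})\le C\bar\Xi R^dZ^2$. The result is
$$\mathcal E(B_R)\le CR_*^CR^{C\eta}\big(Z^2+R^{d+\kappa}W^2+R^{d+2}\big).$$

By (5.3) and Lemma 5.3(a) with $r=R_*$, we have $|J(0)|^2\le CR_*^C(R^{-\delta}\mathcal E(B_R)+R^{d+2})$. Thus
$$|J(0)|\le CR_*^C(R^{d+2}+F_R),\qquad F_R=R^{C\eta-\delta/2}\big(Z+R^{(d+\kappa)/2}W\big).\tag{5.7}$$
Since $R^{(d+\kappa)/2}\rho^{-d/2}\le R^{\delta/4}$, estimate (5.6) gives $\|F_R\|_{q'}\le CR^{-\delta/8}M_q$ for small $\eta$. When $6^{i_0}R>n/20$, we put $F_R=0$. The inequality in (5.7) then still holds, because $|J|\le CV$.

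*Step 3: choice of scale.* Let $F=1+\sum_RR^{\delta/16}F_R$, summed over powers of two. Then $\|F\|_{q'}\le C(1+M_q)$.

Inequality (5.7) holds simultaneously for all powers of two $R\ge C_2R_*^2$. Choose the least one that exceeds $C_2R_*^2F^{1/(2d+4)}$. This gives
$$|J(0)|\le CR_*^CF^\vartheta,\qquad\vartheta=1-\frac\delta{32(d+2)}<1 .$$
Take $q'\in(\vartheta q,q)$. Hölder's inequality yields $M_q\le C(1+M_q)^\vartheta$, and so $M_q\le C$. **Q.E.D.**

**Corollary 5.4.** *Uniformly in $n,k,l$, we have $c\le s_k\le C$ and $\|S_{kl}-s_k\delta_{kl}\|_q\le C_qV^{-1/2}$.*

*Proof.* By (4.6), $|\partial_\omega S_{kl}|^2\le V^{-2}\sum_x\Xi^2|J_k|^2|J_l|^2$. So (4.3) gives the second claim. Since $g_k$ is a gradient, $\langle g_k,J_k\rangle=V$. Hence, for every $t>0$,
$$1\le\mathbb E|J_k(0)|^2\le s_k/t+\mathbb P(b(0)<t)^{1/2}\|J_k(0)\|_4^2 .$$
A small fixed $t$ gives $s_k\ge c$. The upper bound is (4.8). **Q.E.D.**

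We shall also need inverse covariances. Let $b_{(i)}$ be the $i$-th smallest of the resistance variables.

**Lemma 5.5.** *Let $\Sigma(\omega)$ be Hermitian matrices with $\mathbb E\Sigma\ge cI$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|^q\le C_qV^{-cq}$ for all $q$. Suppose that for each fixed $i$ we have $\Sigma\ge cn^{-2}b_{(i)}I$ when $n$ is large. Then $\mathbb E\|\Sigma^{-1}\|^q\le C_q$ for $n\ge n_0(q)$.*

*Proof.* By (4.2), $\mathbb P(b_{(i)}<t)\le(CVt^c)^i$. Taking $i$ large shows that $\mathbb E\|\Sigma^{-1}\|^{2q}$ grows at most like a power of $V$. The event $\|\Sigma^{-1}\|>2/c$ has probability smaller than any power of $1/V$. Apply the Cauchy–Schwarz inequality on this event. **Q.E.D.**

## 6. Convergence of prior and posterior distributions

We write $\pi_B$ for the centred Gaussian density with covariance $B$.

### 6.1. Proof of Theorem 3.1

Extend $\zeta(k)$, $g_k$ and $S_{kl}$ periodically in the frequencies. Multilinear interpolation has the Fourier multiplier
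$$w_n(k)=\prod_l\Big(\frac{\sin(\pi k_l/n)}{\pi k_l/n}\Big)^2 .$$
Therefore $\langle A_i,u\rangle=\lambda V^{-1/2}\langle g^i,\nabla\phi\rangle$, where
$$g^i=\sum_{k\in\mathbb Z^d\setminus n\mathbb Z^d}c^i(k)g_k,\qquad c^i(k)=\frac{\hat A_i(k)w_n(k)}{|\zeta(k)|}.\tag{6.1}$$
Considering the largest coordinate of $k$ shows that $w_n(k)\le C|\zeta(k)|/|k|$. So $|c^i(k)|\le C|\hat A_i(k)|/|k|$, and $c^i$ converges in $\ell^1$ to $\hat A_i(k)/(2\pi|k|)$.

Let $\Sigma_{il}=V^{-1}Q(g^i,g^l)$ and $\bar\Sigma=\mathbb E\Sigma$. By Corollary 5.4,
$$\|\bar\Sigma\|\le C,\qquad\mathbb E\|\Sigma-\bar\Sigma\|^q\le C_qV^{-q/2}.\tag{6.2}$$

*Inverse moments.* Let $g=\sum z_ig^i$ with $|z|=1$. Then $|g|\le C$, and linear independence gives $\langle g,g\rangle\ge cV$ for large $n$. As $s_k\ge c$, we get $\bar\Sigma\ge cI$. Since $\langle g,j[g]\rangle=\langle g,g\rangle$, we also have $\sum|j[g]|\ge cV$.

By dominated convergence, $\max|\nabla^*g|\to0$ uniformly in $z$. So $\max|j[g]|=o(V)$ by (5.2), uniformly in $\omega$. After removing any fixed number of sites, we thus still have $\sum|j[g]|\ge cV/2$, and hence $\sum|j[g]|^2\ge c^2V/4$. It follows that $\Sigma\ge cb_{(i)}I$ for large $n$, and Lemma 5.5 applies.

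*Taylor expansion.* For $\theta\in[0,1]$, put $B=\theta\Sigma+(1-\theta)I$ and $\bar B=\mathbb EB$. Let $\Psi$ be a function of a positive definite matrix whose second derivatives are bounded by $C(\|B\|+\|B^{-1}\|)^C$. On the segment from $\bar B$ to $B$, the inverse has norm at most $C+\|\Sigma^{-1}\|$. So Taylor's formula and (6.2) give
$$\|\Psi(B)-\Psi(\bar B)-\Psi'(\bar B)(B-\bar B)\|_2\le C/V.\tag{6.3}$$

*Proof of (i).* We may take $N'=N$. Let $G(x)$ be the matrix with columns $b(x)j[g^i](x)$. Its moments are bounded, by Proposition 5.1. We claim that, entry by entry,
$$|\operatorname{Cov}(G(x),\Sigma)|\le C/V.\tag{6.4}$$
By (6.1) and (4.7), it suffices to bound $\sum_lg_l(x)\,\mathbb E[S_{lk}(S_{k'l'}-\mathbb ES_{k'l'})]$ uniformly in $k,k',l'$. By translation invariance, only $l=k-k'+l'$ can contribute. That term is $O(1/V)$ by Corollary 5.4.

Take $\theta=\lambda^2/(\lambda^2+\sigma^2)$ and $y=\hat m/(\lambda^2+\sigma^2)^{1/2}$, so that $|y|\le M$. Conditioning on $\omega$ gives
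$$\nabla^nu_n^{\rm CM}(x)=\theta\,\frac{\mathbb E[G(x)B^{-1}\pi_B(y)]}{\mathbb E\,\pi_B(y)}\,\hat m,\qquad\nabla^nu_n^{\rm G}(x)=\theta\,\mathbb E[G(x)]\,\bar B^{-1}\hat m.\tag{6.5}$$
By (6.3) and (6.4), the numerator is $\mathbb E[G(x)]\bar B^{-1}\pi_{\bar B}(y)+O(1/V)$. The denominator is $\pi_{\bar B}(y)+O(1/V)$, and $\pi_{\bar B}(y)\ge c$. This proves (i).

*Proof of (ii).* The vector $(\langle A_i,u\rangle/\lambda)_{i\le N'}$ has density $\mathbb E\pi_\Sigma(z)$. Apply (6.3) with $\theta=1$ to $\Psi(B)=(1+|z|)^{N'+1}\pi_B(z)$. The derivative bounds are uniform in $z$, so
$$|\mathbb E\pi_\Sigma(z)-\pi_{\bar\Sigma}(z)|\le CV^{-1}(1+|z|)^{-N'-1}.$$
This proves the claim for the priors.

For the posteriors, put $t=\sigma/\lambda$. Both densities are multiplied by $\exp(-|z'-\hat m/\lambda|^2/2t^2)$, where $z'=(z_1,\dots,z_N)$ and $|\hat m/\lambda|\le M(1+t)$. The integral of this factor against $(1+|z|)^{-N'-1}$ is at most $C\min(1,t^N)$. Its integral against $\pi_{\bar\Sigma}$ is at least $c\min(1,t^N)$. Normalizing proves (ii).

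*Proof of (iii).* Let a real variable be conditionally $N(0,\Sigma_0)$, with characteristic function $\varphi$. Then $\varphi(\sqrt2)-\varphi(1)^2=\operatorname{Var}e^{-\Sigma_0/2}$, whereas $|\varphi(\sqrt2)|=|\varphi(1)|^2$ for any Gaussian law. Its distance from every Gaussian law therefore satisfies
$$d_{TV}\ge\tfrac16\operatorname{Var}e^{-\Sigma_0/2}.\tag{6.6}$$
The matrix $\Sigma$ is homogeneous of degree one in $b$. So Lemma 4.2 with $U=T$ gives
$$\operatorname{Var}e^{-\Sigma_{11}/2}\ge cV^{-1}\big(\mathbb E\,\Sigma_{11}e^{-\Sigma_{11}/2}\big)^2\ge c/V .$$

*Proof of (3.1).* Take $N'=N$, and let $\Pi=(\lambda^2\Sigma+\sigma^2I)^{-1}$. Here $\mathcal D\Pi_{11}=-\lambda^2(\Pi\Sigma\Pi)_{11}$, so Lemma 4.2 gives $\operatorname{Var}\Pi_{11}\ge c/V$.

Let $\mathbb E_t$ refer to the posterior law of $\omega$ for the data $te_1$, $0\le t\le1$. Its density with respect to $\mu$ is proportional to $(\det\Pi)^{1/2}e^{-t^2\Pi_{11}/2}$. This density is at least $c$ outside an event of probability $O(V^{-2})$. Since $\Pi_{11}$ is bounded, $\operatorname{Var}_t\Pi_{11}\ge c/V$ for large $n$. Now
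$$a(t):=\langle A_1,u_n^{\rm CM}(te_1)\rangle=t-\sigma^2t\,\mathbb E_t\Pi_{11},\qquad\frac d{dt}\mathbb E_t\Pi_{11}=-t\operatorname{Var}_t\Pi_{11}.$$
Hence $a(1)-2a(1/2)\ge c/V$. This expression vanishes for a linear estimator, and $|\langle A_1,u\rangle|\le C\|u\|_{\rm Lip}$ by admissibility. **Q.E.D.**

### 6.2. Proof of Theorem 3.2

Write $F\prec a$ if, for all $q$ and $\varepsilon'>0$, we have $\|F\|_q\le CV^{\varepsilon'}a$ for large $n$, uniformly in $K$ and all indices. This relation is stable under products and under maxima of polynomially many terms. By Proposition 5.1, (5.4) and (4.5),
$$\max_x\Xi(x)\prec1,\qquad\max_{k,x}|J_k(x)|\prec1,\qquad\sup_{g\ne0}\frac{\|j[g]\|_{\ell^2}}{\|g\|_{\ell^2}}\prec1,\qquad\|S\|\prec1.\tag{6.7}$$

Let $X=(X_k)_{k\in K}$. It takes values in the $N$-dimensional real Euclidean space $\{z\in\mathbb C^K:z_{-k}=\bar z_k\}$. Let $S_K$ and $s_K$ be the $K\times K$ blocks of $S$ and $s$, and put $\Delta=S_K-s_K$. Write $g^z=\sum z_kg_k$. Vectors indexed by $K$ are extended by zero when needed, and $P_K$ also denotes restriction to $K$.

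*Step 1: the inverse covariance.* By (4.6), the matrices $\partial S_K/\partial b(x)$ are positive semidefinite. Their traces are $\prec N/V$. Their sum has the quadratic form $V^{-1}\|j[g^z]\|_{\ell^2}^2$, so its norm is $\prec1$. Thus $\|\sum_i(\partial_iS_K)^2\|\prec N/V$, and (4.3) with large $q$ gives
$$\|\Delta\|\prec(N/V)^{1/2}.\tag{6.8}$$

The source $f=\nabla^*g^z$ has its spectrum in $K$. Hence $|f(x)|^2\le(N/V)\|f\|_{\ell^2}^2$, and also $\|f\|_{\ell^2}^2\ge cn^{-2}V|z|^2$. For large $n$, removing a fixed number of sites and their neighbours leaves half of $\|f\|^2_{\ell^2}$. Since $f=\nabla^*j[g^z]$, the sum of $|j[g^z]|^2$ off those sites is at least $cn^{-2}V|z|^2$. So $S_K\ge cn^{-2}b_{(i)}I$, and Lemma 5.5 gives $\|S_K^{-1}\|\prec1$.

*Step 2: a coupling.* The mutual information of $\omega$ and $X$ is at most $\mathbb E\,H(N(0,S_K)\,|\,N(0,s_K))$. Since $t-1-\log t\le(t-1)^2/t$, Corollary 5.4 bounds this by
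$$C\,\mathbb E\big(\|S_K^{-1}\|\,\|\Delta\|_{HS}^2\big)\prec N^2/V .$$
Apply (4.4) to the conditional law of $\omega$ given $X$. We obtain $\omega'$ with law $\mu$, *independent of $X$*, such that
$$\mathbb E|\omega-\omega'|^2\prec N^2/V.\tag{6.9}$$

*Step 3: the main estimate.* Define
$$\mathcal T=(S-s)S_K^{-1}:\mathbb C^K\to\mathbb C^{T\setminus0},\qquad\varrho(X)=\mathbb E(\mathcal TX\mid X).$$
We claim that
$$\mathbb E|\varrho(X)|^2\prec N^3/V^2.\tag{6.10}$$
Let primes refer to $\omega'$. By independence,
$$\varrho(X)=(\mathbb E\mathcal T)X+\mathbb E\big((\mathcal T-\mathcal T')X\mid X\big).$$

By translation invariance, $\mathbb E\mathcal T$ is diagonal. The identity
$$S_K^{-1}=s_K^{-1}-s_K^{-1}\Delta s_K^{-1}+s_K^{-1}\Delta S_K^{-1}\Delta s_K^{-1}$$
shows that its entries are $-s_k^{-1}\mathbb E(\Delta S_K^{-1}\Delta)_{kk}$. These are $\prec N/V$. So the first term satisfies the bound in (6.10).

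For the second term we use
$$(\mathcal T-\mathcal T')X=(I-\mathcal TP_K)(S-S')z,\qquad z=(S_K')^{-1}X,$$
where $\|\mathcal T\|\prec1$. By (4.6),
$$|(S-S')z|\le V^{-1/2}\sup_{g\ne0}\frac{\|j[g]\|_{\ell^2}}{\|g\|_{\ell^2}}\;\|b-b'\|_{\ell^2}\,\max_x|j'[g^z](x)| .$$
Each component of $j'[g^z](x)$ is a linear form in $X$. Its coefficient vector depends only on $\omega'$ and has length $\prec N^{1/2}$. The vector $X$ is independent of $\omega'$, and its law is a mixture of centred Gaussians with covariance norm $\prec1$. Hence $\max_x|j'[g^z](x)|\prec N^{1/2}$.

Together with (4.1) and (6.7), this gives
$$|(\mathcal T-\mathcal T')X|^2\le F\,\frac NV\,|\omega-\omega'|^2\quad\text{for some }F\prec1 .$$
On the event $F\le V^{\varepsilon'}$, use (6.9). The complement contributes less than any power of $1/V$, because $|\omega-\omega'|^2\prec V$. This proves (6.10).

*Step 4: proof of (i) and (ii).* The vector $X$ has density $\pi=\mathbb E\pi_{S_K}$, and $\operatorname{grad}\log\pi(X)=-\mathbb E(S_K^{-1}X\mid X)$. So the components of $\varrho$ in $K$ and outside $K$ are
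$$\varrho_K=s_K\operatorname{grad}\log(\pi/\pi_{s_K})(X),\qquad\varrho_l=\mathbb E(X_l\mid X)\quad(l\notin K).\tag{6.11}$$
The Gaussian logarithmic Sobolev inequality [11] states that
$$H(\pi|\pi_B)\le\tfrac12\|B\|\int|\operatorname{grad}\log(\pi/\pi_B)|^2\,\pi.\tag{6.12}$$
With (6.10), this gives (i).

For (ii), write $Au=\tilde AX$. The gradient of the posterior density of $X$ integrates to zero. By (6.11), this means that
$$(s_K^{-1}+\sigma^{-2}\tilde A^*\tilde A)\,\mathbb E(X\mid m)=\sigma^{-2}\tilde A^*m+s_K^{-1}\mathbb E(\varrho_K\mid m).$$
The Gaussian estimate solves the same equation without the last term. So in $K$ the two estimates differ by at most $C|\mathbb E(\varrho_K\mid m)|$. For $l\notin K$, the Gaussian estimate of $X_l$ is zero, while $\mathbb E(X_l\mid m)=\mathbb E(\varrho_l\mid m)$.

By (4.7) and Jensen's inequality, the left side of (ii) is at most $C\lambda^2\mathbb E|\varrho|^2$. Finally, $\mathbb E\|P_Ku\|_{H^1_n}^2=\lambda^2\sum_Ks_k$ is comparable to $\lambda^2N$. This proves (ii).

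*Step 5: proof of (iii).* For $y\in\{0,\dots,R-1\}^d$ put
$$Z_y=(2/R^d)^{1/2}\operatorname{Re}\sum_{k\in K_0}i\,s_k^{-1/2}X_k\,e^{2\pi ik\cdot y/R}.$$
These $N/2$ variables are orthonormal coordinates of $\tilde X=s_K^{-1/2}X$. They have the same law, because $Z_y$ is $Z_0$ translated by $ny/R$.

We have $Z_0=V^{-1/2}\langle g,\nabla\phi\rangle$ with $g=(2/R^d)^{1/2}\sum_{K_0}s_k^{-1/2}\operatorname{Im}g_k$. By (4.8),
$$\mathbb E\,b\,j[g]=(2/R^d)^{1/2}\sum_{k\in K_0}s_k^{1/2}\operatorname{Im}g_k,\qquad(\operatorname{Im}g_k(x))_l=\frac{|\zeta_l(k)|}{|\zeta(k)|}\cos\frac{\pi(k_l+2k\cdot x)}n .$$
On $U=B_{cn/R}$, for small $c$ and large $n$, all these cosines exceed $1/2$. Hence $|\mathbb E\,b\,j[g]|\ge cN^{1/2}$ on $U$. By the Cauchy–Schwarz inequality, $\mathbb E\,b|j[g]|^2\ge cN$ there.

Let $\Sigma_0=V^{-1}Q(g,g)$ be the conditional variance of $Z_0$. Since $|U|$ is comparable to $V/N$, Lemma 4.2 and (4.6) give $\operatorname{Var}\Sigma_0\ge cN/V$. By (6.8), $\mathbb E(\Sigma_0-1)^4=o(N/V)$. Expanding the exponential at $1$, we get $\operatorname{Var}e^{-\Sigma_0/2}\ge cN/V$.

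Take the measurement $m=\tilde X+\xi$, with density $\pi_m$. Its coordinate along $Z_0$ has conditional variance $\Sigma_0+1$. By (6.6), each coordinate along a $Z_y$ is at distance at least $cN/V$ from $N(0,2)$. Relative entropy with respect to a product law is superadditive, so Pinsker's inequality gives
$$H(\pi_m|\pi_{2I})\ge cN^3/V^2 .$$
Adding noise decreases relative entropy, and the reverse of (i) follows.

Moreover, $\mathbb E(\tilde X\mid m)-m/2=\operatorname{grad}\log(\pi_m/\pi_{2I})(m)$, and $m/2$ is the Gaussian estimate of $\tilde X$. So (6.12) gives the reverse of (ii). **Q.E.D.**

### 6.3. Proof of Theorem 3.3

We first show that, for frequencies $k\neq0$ with coordinates in $[-n/2,n/2]$,
$$\Big|\frac1{s_k}-\frac{k\cdot\mathbf ak}{|k|^2}\Big|\le C\Big(n^{-1/2}+\frac{|k|\sqrt{\log n}}n\Big).\tag{6.13}$$

*The case $d=1$.* The increments are exchangeable, so all $s_k$ are equal. Taking the trace of their conditional covariance gives
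$$(n-1)s_k=\mathbb E\Big(\sum b-\sum b^2\Big/\sum b\Big).$$
Let $\bar b=n^{-1}\sum b$, and let $\tilde\nu\propto\beta^{1/2}\nu$ be normalized. By the matrix-tree theorem, $\mu\propto\bar b^{-1/2}\tilde\nu^{\otimes n}$.

Under $\tilde\nu$, the mean of $\beta$ is the variance $\sigma_p^2$ of the density proportional to $e^{-|z|^p}$. Under $\tilde\nu^{\otimes n}$, each negative moment of $\bar b$ is bounded for large $n$, by the inequality of arithmetic and geometric means. Taylor's formula then gives $\int\bar b^{\pm1/2}d\tilde\nu^{\otimes n}=\sigma_p^{\pm1}+O(1/n)$, and we also have $\mathbb E(\sum b^2/\sum b)\le C$. Hence
$$s_k=\sigma_p^2+O(1/n).\tag{6.14}$$

*The case $d\ge2$: coupling two tori.* Let $\ell\ge10$ divide $n$, and cut $T$ into blocks of side $\ell$. Under $\mu'$, let the blocks be independent, each with the mixing law of the torus of side $\ell$. Let $\mathcal B$ be the connected set of sites having some coordinate divisible by $\ell$.

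Pin the Laplacian at $0$, which changes its determinant by a constant factor. This determinant is the product of two factors: the determinant of its restriction to $T\setminus\mathcal B$, and that of the Schur complement on $\mathcal B\setminus0$. The same factorization applies to each small torus. The first factor for $T$ is the product of the first factors for the small tori.

By Hadamard's inequality, each Schur determinant is at most the product of the corresponding diagonal entries of the Laplacian. It is at least the product of $1/b$ over a fixed spanning tree of the boundary set, because the Schur complement dominates the pinned Laplacian of that tree.

So, up to an additive constant, $\log(d\mu'/d\mu)$ is bounded in absolute value by $C\sum(1+|\log b(x)|)$, summed over the sites within distance one of $\mathcal B$. The additive constant cancels in $H(\mu'|\mu)+H(\mu|\mu')$, which is therefore at most $CV/\ell$.

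Apply (4.4), select a block whose coupling cost is at most the average, and translate it to the origin. We obtain a coupling of the two tori with
$$\ell^{-d}\sum_{x\in\{0,\dots,\ell-1\}^d}\mathbb E|\omega_x-\omega'_x|^2\le C/\ell.\tag{6.15}$$

*Comparison of currents.* We use the div-curl argument of Murat and Tartar [17]. Let $J=J_k$ on $T$, with mean-zero potential $v$. By (4.7), Corollary 5.4 and stationarity,
$$\mathbb E|v(x)-\mathbb Ev(x)|^2=\sum_{l\ne0}\frac{n^2\operatorname{Var}S_{lk}}{|\zeta(l)|^2}\le C\log n.\tag{6.16}$$
Let $J',v',g',s'$ be the corresponding objects on the small torus, for the frequency $e_r$. The bound (6.16) also holds for $v'$.

Choose $\chi\ge0$ supported in $\{2,\dots,\ell-3\}^d$, with $\sum\chi=1$, $\chi\le C\ell^{-d}$ and $|\nabla\chi|\le C\ell^{-d-1}$. Put $\tilde\chi(x)=\chi(x)e^{2\pi i(x_r/\ell-k\cdot x/n)}$. By (6.15), (4.1) and Proposition 5.1,
$$\mathbb E\sum\tilde\chi\,\big(\overline{J'}\cdot\nabla v-\overline{\nabla v'}\cdot J\big)=\mathbb E\sum\tilde\chi\,(b-b')\,\overline{J'}\cdot J=O(\ell^{-1/2}).$$

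On the left, replace $v$ and $v'$ by their expectations. To bound the error, sum by parts and use (6.16), together with $|\nabla^*J'|\le C/\ell$ and $|\nabla^*J|\le C|k|/n$. The phases then cancel, and we obtain
$$s_k\,\overline{\mathbb EJ'(0)}\cdot g_k(0)-s'\,\overline{g'(0)}\cdot\mathbb EJ(0)=O(\epsilon),\qquad\epsilon=\ell^{-1/2}+\Big(\frac1\ell+\frac{|k|}n\Big)\sqrt{\log n}.$$

The vector $g'(0)$ is a unimodular multiple of $e_r$, and $s'\ge c$. Taking $r=1,\dots,d$, we find a bounded matrix $a_\ell$, independent of $n$ and $k$, such that $\mathbb EJ(0)=s_ka_\ell g_k(0)+O(\epsilon)$.

Now $\overline{g_k(0)}\cdot\mathbb EJ(0)=1$ and $g_k(0)=ik/|k|+O(|k|/n)$. Let $\mathbf a_\ell$ be the symmetric part of $\operatorname{Re}a_\ell$. Then
$$\frac1{s_k}=\frac{k\cdot\mathbf a_\ell k}{|k|^2}+O(\epsilon).\tag{6.17}$$

For $\ell\le\ell'\le2\ell$, apply this to both $\ell$ and $\ell'$, with $n=\ell\ell'$ and $k=e_r$ or $k=e_r+e_{r'}$. It gives $\|\mathbf a_\ell-\mathbf a_{\ell'}\|\le C\ell^{-1/2}$. So $\mathbf a_\ell$ converges to some $\mathbf a$ at the rate $\ell^{-1/2}$.

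Taking $\ell=n$ in (6.17) proves (6.13). Since $s_k\le C$, we have $k\cdot\mathbf ak\ge c|k|^2$ on $\mathbb Z^d$, and $\mathbf a$ is positive definite.

*Conclusion.* We have $\mathbb E|\hat u(k)|^2=\lambda^2s_kw_n(k)^2/|\zeta(k)|^2$ for $k\notin n\mathbb Z^d$, and $\hat u(k)=0$ otherwise. So (3.2) follows from (6.13) for the frequencies considered there. For the others it follows from $w_n(k)\le C|\zeta(k)|/|k|$.

Let $\mathcal G=(-\operatorname{div}\mathbf a\operatorname{grad})^{-1}$. The $i$-th column of $\mathbb EG$ is $\sum_kc^i(k)s_kg_k$. By dominated convergence, the coefficients $c^i(k)s_kg_k(0)$ converge in $\ell^1$ to the Fourier coefficients of $\operatorname{grad}\mathcal GA_i$. In particular $\mathcal GA_i\in C^1$. Likewise $\bar\Sigma_{il}\to\langle A_i,\mathcal GA_l\rangle$.

By (6.5), $u_n^{\rm G}$ therefore converges in $W^{1,\infty}$ to
$$\mathcal GA^*\big(A\mathcal GA^*+\sigma^2\lambda^{-2}I\big)^{-1}\hat m,$$
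interpreted as zero when $\lambda=0$. This is the minimizer of (3.3). If $\hat A_i\in\ell^1$, then (6.13) makes all these errors $O(n^{-1/2})$, since the frequencies $|k|\ge n/2$ contribute only $O(1/n)$. Theorem 3.1(i) and (ii) transfer the conclusions to the $p$-variation prior. **Q.E.D.**

### 6.4. Proof of Corollary 3.4

For a finite signed measure $A_i$ we have $\langle A_i,u-u(0)\rangle=\lambda n^{-1/2}\langle g^i,\nabla\phi\rangle$. Here $g^i$ consists of the cell averages of $t\mapsto A_i((t,1))$, with their mean subtracted.

Both $g^i$ and $j[g^i]$ are bounded by a multiple of the total variation of $A_i$. So (4.3) and (4.6) give (6.2), even if a point mass $\delta_t$ is added to the family, uniformly in $t$. For unit combinations $g$ of $g^1,\dots,g^N$, linear independence gives $\langle g,g\rangle\ge cn$. Lemma 5.5 then applies as in section 6.1.

Now repeat the proof of Theorem 3.1(i), with $G$ the conditional covariance of $(u(t)-u(0))/\lambda$ and the normalized measured functionals. In this case (6.4) follows from (6.2) by the Cauchy–Schwarz inequality. We obtain $\|u_n^{\rm CM}-u_n^{\rm G}\|_{L^\infty}\le C|\hat m|/n$.

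The Gaussian counterpart is $\lambda s_1^{1/2}$ times a piecewise linearly interpolated Brownian bridge. The covariance of the bridge is Lipschitz, so (6.14) gives $\|u_n^{\rm G}-u^B\|_{L^\infty}\le C|\hat m|/n$.

The lower bound is proved in the same way as (3.1), using $|\langle A_1,u\rangle|\le C\|u\|_{L^\infty}$. **Q.E.D.**

## 7. Discussion

For a fixed admissible measurement, the non-quadratic shape of the TV penalty affects the CM estimate only through the prior covariance, up to an error of one over the number of pixels. For partial Fourier data, the Gaussian estimate sets every unmeasured coefficient to zero. By Theorem 3.2, the TV posterior mean asymptotically does the same, on average over the model, for every sampling pattern of size at most $V^{1-\varepsilon}$.

The results have the following limits. For $d\ge2$ the proofs use periodicity. The sharp rate $1/V$ compares the prior with its Gaussian counterpart on the same grid; the rate $n^{-1/2}$ towards the continuum field is not claimed to be optimal. The upper and lower bounds of Theorem 3.2 differ by the factor $V^\varepsilon$. Finally, that theorem averages over data drawn from the model, and it makes no assertion about data that are very unlikely under the prior.
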